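# Isotropy and Saturation in Deep ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The finite-width corrections of a network with Gaussian weights grow with the ratio $L/n$ of depth to width. Guillen and Gerken recently showed from layer-wise recursions that they saturate instead for orthogonal weights and activations with a vanishing fixed point, such as $\tanh$. In this article, we determine how far saturation extends to ReLU, which has no such fixed point. No initialization with independent, right-rotation-invariant layers saturates. In this class the squared norm fluctuates at least as much as a log-normal variable of log-variance $(3-8/\pi)L/n$. The constant is sharp, and it is attained by a regular simplex, whereas orthogonal weights give $3$. We then construct an initialization outside this class that does saturate. It has the same infinite-width NNGP and NTK as He initialization, and both kernels concentrate at rate $n^{-1/2}$ uniformly in the depth, for every pair of inputs. Finally, reproducing all pairwise distances at once requires width of order $\log L$ for any initialization, and the construction attains this order. All proofs are non-perturbative.

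## 1 Introduction

Infinite-width kernels describe a randomly initialized network only while its fluctuations are small. For critical Gaussian weights, the fluctuations are controlled by $L/n$ [3, 5, 6], so deeper networks must also be wider.

Orthogonal weights can remove this constraint. Day, Kahn and Roberts [2] found that the normalized four-point vertex $V$ of an orthogonal $\tanh$ network stays bounded with depth. They observed the same numerically for the tensors involving the neural tangent kernel (NTK). Guillen and Gerken [1] derived the recursions for these tensors and recovered the saturation from their solutions. The mechanism relies on the kernel flowing to zero, which makes deep layers almost linear. ReLU is equally nonlinear at every scale, and its normalized vertex grows linearly even for orthogonal weights [2].

This leaves two questions. Are orthogonal weights the best choice when saturation fails? And is the failure caused by the activation or by the ensemble? We show that orthogonal weights are not the best choice, and that the failure is caused by a symmetry that the Gaussian and orthogonal ensembles share.

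**Limitations.** The results concern multilayer perceptrons at initialization, with ReLU or leaky ReLU activations. The sharp constant refers to the norm at a single input. The construction assumes that the input dimension is at most half the width. We do not treat derivatives of the NTK, which involve $\sigma''$.

The contributions are the following.

- We find the optimal growth rate of norm fluctuations among all isotropic initializations, both in variance and in probability (Theorem 4.1). At equal width and fluctuation, the optimal ReLU network is $6.6$ times deeper than an orthogonal one and $11$ times deeper than a Gaussian one.
- We construct a non-isotropic initialization whose kernels concentrate around the usual infinite-width kernels at a width independent of depth (Theorem 5.1). Its tensors $V,D,F,A,B$ are bounded in depth for arbitrary inputs (Corollary 6.1).
- We show that, for any weights, uniform accuracy over the inputs costs a width logarithmic in depth, and that this width suffices (Theorem 6.2).

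## 2 Related work

Hanin and Nica proved log-normal limits with variance $5L/n$ for Gaussian ReLU networks [5], and showed that the relative fluctuations of the NTK grow exponentially in $L/n$ [6]. Limit theorems at fixed width for Gaussian and orthogonal leaky ReLU networks appear in [8]. Neither ensemble gives ReLU dynamical isometry [7]. We are not aware of an earlier optimization over all isotropic ensembles. The idea of replacing orthogonal rows by a simplex is due to Reid et al. [16], who used it for shallow random features of the Gaussian and softmax kernels.

The infinite-width kernels are computed in [9, 10], and agree for Gaussian and orthogonal weights [11]. The concentration bounds for the deep ReLU NTK in [12, 13, 14] need widths that grow polynomially with depth. Martens [15] treats a single orthogonal layer.

Our construction combines two known ideas. The first is to pair each neuron with its negative [17]. This underlies the looks-linear initialization [18, 19], which has exact dynamical isometry but computes a linear function. The second is the use of norm-preserving piecewise linear activations such as MaxMin [20, 21]. We show that a particular mixture of linear and folded pairs reproduces both nonlinear kernels of He initialization [4], with errors that do not accumulate. The main probabilistic tool is a Brascamp–Lieb inequality on the orthogonal group [22].

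## 3 ReLU networks at criticality

We consider the activations
$$
\sigma(z)=az+b|z|,\quad 0<b\le a,\qquad C_W=\frac1{a^2+b^2},\qquad p=b^2C_W\in(0,\tfrac12].
$$
ReLU corresponds to $a=b=p=\frac12$. Throughout, $c$ and $C$ are positive constants that depend only on $p$ and may change from line to line.

The network has inputs $x\in\mathbb R^d\setminus\{0\}$, width $n$, and preactivations
$$
z^{(1)}=W^{(1)}x,\qquad z^{(\ell+1)}=W^{(\ell+1)}\sigma(z^{(\ell)}).
$$
Biases are initialized to zero and enter only through the NTK.

For critical Gaussian weights, the infinite-width Gaussian process (NNGP) kernel is [3, 10]
$$
K^{(\ell)}(x,x')=\sqrt{K_xK_{x'}}\cos\theta_\ell,\qquad K_x=C_W|x|^2/d,
$$
where $\theta_1$ is the angle between $x$ and $x'$. To an angle $\theta\in[0,\pi]$ we always associate
$$
s=1-\cos\theta,\qquad \delta=\sqrt s=\sqrt2\sin(\theta/2),
$$
so that $c\theta\le\delta\le\theta$. The angles obey
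$$
s_{\ell+1}=f(s_\ell),\qquad f(s)=(1-\mu)s,\qquad \mu=\frac{2p}{\pi}\,\frac{\sin\theta-\theta\cos\theta}{s}.\tag{1}
$$
Differentiation gives
$$
f'(s)=\chi(\theta):=1-\frac{2p\theta}{\pi}\in[0,1],\qquad 
\frac{d\mu}{d\delta}=\frac{4p}{\pi}\,\frac{\theta-\sin\theta}{\delta^3}\ge c_1\tag{2}
$$
for a constant $c_1\in(0,1]$. In particular, $\mu$ increases from $0$ to $p$.

### 3.1 The NTK

Fix arbitrary learning rates $\lambda_b^{(\ell)},\lambda_W^{(\ell)}\ge0$. Hats denote finite-width quantities. As in [1], the empirical NTK at $(x,x')$ is defined by
$$
\widehat\Theta^{(1)}=\hat\kappa_1I,\qquad
\widehat\Theta^{(\ell+1)}=\hat\kappa_{\ell+1}I+W^{(\ell+1)}\Sigma_\ell\,\widehat\Theta^{(\ell)}\,\Sigma'_\ell\,W^{(\ell+1)\top}.\tag{3}
$$
Here $\Sigma_\ell=\operatorname{diag}\sigma'(z^{(\ell)}(x))$, $\Sigma'_\ell=\operatorname{diag}\sigma'(z^{(\ell)}(x'))$, and
$$
\hat\kappa_1=\lambda_b^{(1)}+\lambda_W^{(1)}\frac{x\cdot x'}{d},\qquad
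\hat\kappa_{\ell+1}=\lambda_b^{(\ell+1)}+\lambda_W^{(\ell+1)}\frac{\sigma(z^{(\ell)}(x))\cdot\sigma(z^{(\ell)}(x'))}{n}.
$$
The infinite-width NTK satisfies $\Theta^{(1)}=\kappa_1$ and
$$
\Theta^{(\ell+1)}=\kappa_{\ell+1}+\chi(\theta_\ell)\Theta^{(\ell)},\qquad 
\kappa_\ell=\lambda_b^{(\ell)}+\lambda_W^{(\ell)}K^{(\ell)}/C_W.\tag{4}
$$
Its natural scale at depth $L$ is $\Omega=\sqrt{\Theta^{(L)}(x,x)\,\Theta^{(L)}(x',x')}$, which we assume is nonzero.

## 4 Isotropic initializations

In this section $d=n\ge2$. An initialization is *isotropic* if the matrices $W^{(\ell)}$ are independent and $W^{(\ell)}O$ has the same law as $W^{(\ell)}$ for every $O\in\mathrm O(n)$. The singular values and the angles between rows are arbitrary, and the law may change with the layer.

Gaussian and Haar weights are isotropic. So is the *simplex initialization*
$$
W^{(\ell)}=\sqrt{\frac{C_Wn}{n-1}}\Big(I-\frac1n\mathbf 1\mathbf 1^\top\Big)O_\ell,
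$$
where the $O_\ell$ are independent Haar matrices. Put
$$
N_L=|\sigma(z^{(L)}(x))|^2,\qquad \gamma=4p(1-p)\Big(3-\frac8\pi\Big).
$$

**Theorem 4.1.**

*(a) Every isotropic initialization with $0<\mathbb EN_L<\infty$ satisfies*
$$
\frac{\mathbb EN_L^2}{(\mathbb EN_L)^2}\ge\Big(1+\frac{\gamma}{n+2}\Big)^{L}.
$$

*(b) Let $n\to\infty$ and $L/n\to\tau\in(0,\infty]$. For any sequence of isotropic initializations, any real numbers $t_n$ and any $\varepsilon>0$,*
$$
\limsup\mathbb P\big(|\log N_L-t_n|\le\varepsilon\big)\le\mathbb P\big(|\mathcal N(0,1)|\le\varepsilon/\sqrt{\gamma\tau}\big).
$$

*(c) For $\tau<\infty$, the simplex initialization attains both bounds in the limit. The ratio in (a) tends to $e^{\gamma\tau}$, and $\log(N_L/\mathbb EN_L)$ converges in law to $\mathcal N(-\gamma\tau/2,\gamma\tau)$.*

Part (b) needs no moment assumption and shows that the growth in (a) is not an effect of rare events. The proof rests on an estimate for one layer.

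**Lemma 4.2.** *Let $W\ne0$ be a fixed $n\times n$ matrix and let $u$ be uniform on the unit sphere. Put*
$$
Y=\frac{|\sigma(Wu)|^2}{\mathbb E|\sigma(Wu)|^2}-1,\qquad v=\mathbb EY^2.
$$
*Then $v\ge\gamma/(n+2)$ and $\mathbb EY^4\le Cv^2$.*

*Proof.* Normalize the rows $w_i$ of $W$ so that $\sum_i|w_i|^2=1$. Let $\beta=2abC_W$, so that $\beta^2=4p(1-p)\le1$. For a standard Gaussian vector $g$, define
$$
h(g)=C_W|\sigma(Wg)|^2=|Wg|^2+\beta\sum_i(w_i\cdot g)\,|w_i\cdot g|.
$$
Then $\mathbb Eh=1$. Taking $u=g/|g|$ gives $h=(|g|^2/n)(1+Y)$ with independent factors. Hence
$$
\mathbb Eh^2=(1+2/n)(1+v).\tag{5}
$$

Let $c_{ij}$ be the cosine between $w_i$ and $w_j$, omitting zero rows. The even and odd parts of $h$ are uncorrelated, so
$$
\mathbb Eh^2=\sum_{i,j}|w_i|^2|w_j|^2J(c_{ij}),\qquad J(t)=1+2t^2+\beta^2H(t).\tag{6}
$$
Here $H(t)=\mathbb E[g_1|g_1|\,g_2|g_2|]$ for standard normal variables of correlation $t$. Gaussian integration by parts gives
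$$
H'(t)=4\,\mathbb E|g_1g_2|,\qquad H''(t)=4\,\mathbb E\operatorname{sgn}(g_1g_2)=\tfrac8\pi\arcsin t.
$$
Thus $0\le J''\le8$ on $[-1,1]$. Since $H(0)=0$ and $H'(0)=8/\pi$, convexity gives $J(t)\ge1+8\beta^2t/\pi$. Since $H(1)=3$, the gap in this inequality at $t=1$ equals $2+\gamma$. Therefore
$$
\mathbb Eh^2\ge1+\frac{8\beta^2}{\pi}\Big|\sum_i|w_i|\,w_i\Big|^2+(2+\gamma)\sum_i|w_i|^4\ge1+\frac{2+\gamma}{n}.
$$
Together with (5), this proves the first claim.

For the second claim we use the Gaussian Poincaré inequality in $L^4$ [25]. It states that every locally Lipschitz vector-valued $\psi$ satisfies
$$
\big\||\psi-\mathbb E\psi|\big\|_4\le C\big\||\nabla\psi|_F\big\|_4,
$$
where $|\cdot|_F$ is the Frobenius norm and $C$ is absolute. Applying it to $h$ and then to $\nabla h$ gives
$$
\|h-1\|_4\le C|\mathbb E\nabla h|+C\big\||\nabla^2h|_F\big\|_4 .
$$
By Bessel's inequality, $|\mathbb E\nabla h|^2=|\mathbb E[gh]|^2\le\operatorname{Var}h$. Moreover, $0\preceq\nabla^2h\preceq4W^\top W$ almost everywhere, and
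$$
2|W^\top W|_F^2=\operatorname{Var}|Wg|^2\le\operatorname{Var}h.
$$
Hence $\|h-1\|_4^2\le C\operatorname{Var}h$. By (5) and the first claim, $\operatorname{Var}h=v+2(1+v)/n\le Cv$. Finally, $Y=\mathbb E[h-1\mid u]$, so $\|Y\|_4\le\|h-1\|_4$. ∎

*Proof of Theorem 4.1.* Multiplying each $W^{(\ell)}$ on the right by an independent Haar matrix leaves the law of the network unchanged. By homogeneity of $\sigma$,
$$
N_L\overset{\text{law}}{=}|x|^2\prod_{\ell=1}^L|\sigma(W^{(\ell)}u_\ell)|^2,\tag{7}
$$
where the $u_\ell$ are independent uniform unit vectors, independent of the weights. For each factor $X$, Lemma 4.2 and Jensen's inequality give
$$
\mathbb EX^2\ge\Big(1+\frac\gamma{n+2}\Big)\mathbb E\big[\mathbb E[X\mid W^{(\ell)}]^2\big]\ge\Big(1+\frac\gamma{n+2}\Big)(\mathbb EX)^2.
$$
The factors are independent, which proves (a). Parts (b) and (c) are proved in Appendix A. ∎

For comparison, (5) and (6) give $v=3\beta^2/(n+2)$ for orthogonal weights. For Gaussian weights, the relative variance of a factor is $(J(1)-1)/n$. The ReLU values are as follows.

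| Initialization | Limit of $n\times$ relative variance per layer |
|---|---|
| Gaussian | $5$ |
| Haar orthogonal | $3$ |
| Simplex (optimal) | $3-8/\pi\approx0.454$ |

To express (a) in the notation of [1], append a Haar readout layer and set $V=n\operatorname{Cov}(z_1^2,z_2^2)$ and $K=\mathbb Ez_1^2$ there. Then
$$
\frac{V}{K^2}=n\Big(\frac n{n+2}\,\frac{\mathbb EN_L^2}{(\mathbb EN_L)^2}-1\Big)\ge-2+\frac{n^2}{(n+2)^2}\,\gamma L .
$$
Thus the normalized vertex does not saturate for any isotropic initialization at any width.

## 5 The folded initialization

### 5.1 Construction

Let $n=2m$, where $m\ge d$ and $pm$ is an integer, and let $S=\{1,\dots,pm\}$. Define linear maps $E:\mathbb R^m\to\mathbb R^n$ and $R:\mathbb R^n\to\mathbb R^m$ by
$$
Ey=\begin{pmatrix}y\\-y\end{pmatrix},\qquad 
(Rz)_i=\begin{cases}(z_i+z_{m+i})/(2b),&i\in S,\\ (z_i-z_{m+i})/(2a),&i\notin S.\end{cases}
$$
Let $O_1,O_2,\dots$ be independent Haar matrices in $\mathrm O(m)$, and let $\iota:\mathbb R^d\to\mathbb R^m$ be the inclusion. The *folded initialization* is
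$$
W^{(1)}=\sqrt{C_Wm/d}\;EO_1\iota,\qquad W^{(\ell)}=EO_\ell R\quad(\ell\ge2).\tag{8}
$$
For ReLU this reads
$$
W^{(\ell)}=\begin{pmatrix}O_\ell&O_\ell\mathsf S\\-O_\ell&-O_\ell\mathsf S\end{pmatrix},\qquad 
\mathsf S=\operatorname{diag}(I_{m/2},-I_{m/2}).
$$
The layers are independent, and each entry has mean zero and variance $2/n$, as in He initialization. The choice $\mathsf S=-I$ would give the looks-linear initialization. Weights are shared only at initialization, so the NTK (3) treats all entries as separate parameters.

By construction $z^{(\ell)}=Ey^{(\ell)}$, where
$$
y^{(\ell+1)}=O_{\ell+1}\varphi(y^{(\ell)}),\qquad 
\varphi(y)_i=(R\,\sigma(Ey))_i=\begin{cases}|y_i|,&i\in S,\\ y_i,&i\notin S.\end{cases}\tag{9}
$$
We take the first $m$ neurons of layer $L$ as outputs. Let $\hat\theta_\ell$ be the angle between $z^{(\ell)}(x)$ and $z^{(\ell)}(x')$, with associated $\hat s_\ell$ and $\hat\delta_\ell$.

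### 5.2 Concentration at every depth

**Theorem 5.1.** *Consider the folded initialization with $n\ge C$. The following hold for every depth $L$, all nonzero inputs $x,x'$, all learning rates and all $\varepsilon\in(0,1]$.*

*(a) Almost surely, $|z^{(L)}(x)|^2=nK_x$ and the input-output Jacobian at $x$ is a multiple of an isometry.*

*(b) The NNGP is reproduced with relative accuracy on distances:*
$$
\mathbb P\big(|\hat s_L-s_L|>\varepsilon s_L\big)\le Ce^{-cn\varepsilon^2}.
$$

*(c) For all output neurons $i,j\le m$,*
$$
\mathbb P\Big(\big|\widehat\Theta^{(L)}_{ij}(x,x')-\delta_{ij}\Theta^{(L)}(x,x')\big|>\varepsilon\,\Omega\Big)\le Ce^{-cn\varepsilon^2}.
$$

*Proof.* The map $\varphi$ preserves norms. Away from the coordinate hyperplanes, its derivative is a diagonal matrix of signs. Hence (a) follows from (9). For (b) and (c), see Appendix B. ∎

Relative accuracy matters in (b), because $s_L=O(L^{-2})$ and an additive bound would say little at large depth.

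The reason for the uniformity in $L$ is a balance between noise and contraction. Only neurons on which the two inputs have opposite signs contribute noise, so the variance injected by a layer is of order $\theta_\ell/n$. The recursions (1) and (4) damp existing errors at a rate of order $\theta_\ell$. The two effects balance at variance $1/n$, however small $\theta_\ell$ becomes.

## 6 Applications

### 6.1 Saturation of the finite-width tensors

Let each of $\mathcal H$ and $\mathcal H'$ be either a normalized product $y^{(L)}(x)y^{(L)}(x')^\top/\sqrt{K_xK_{x'}}$ or the output block of $\widehat\Theta^{(L)}(x,x')/\Omega$. The two may use different pairs of inputs. By invariance under conjugation,
$$
\operatorname{Cov}(\mathcal H_{ij},\mathcal H'_{kl})=\frac1n\big(\mathcal C_1\delta_{ij}\delta_{kl}+\mathcal C_2\delta_{ik}\delta_{jl}+\mathcal C_3\delta_{il}\delta_{jk}\big).
$$
These coefficients are the normalized tensors of [1], taken at finite width without truncating in $1/n$:

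- for two products, $\tilde V=\mathcal C_1$;
- for a product and an NTK, $(\tilde D,\tilde F)=(\mathcal C_1,\mathcal C_2)$;
- for two NTKs, $(\tilde A,\tilde B)=(\mathcal C_1,\mathcal C_2)$.

**Corollary 6.1.** *For the folded initialization with $n\ge C$, the tensors $\tilde V,\tilde D,\tilde F,\tilde A,\tilde B$ are bounded in absolute value by $C$, for all depths and all quadruples of nonzero inputs.*

*Proof.* By (9) and (15), $\mathcal H=O_LHO_L^\top$ and $\mathcal H'=O_LH'O_L^\top$, with $(H,H')$ independent of $O_L$. The fourth-order Weingarten formula [1, Section 3] gives
$$
\mathcal C_1/n=\mathcal W[1,1]\,\mathbb E[\operatorname{tr}H\operatorname{tr}H']-m^{-2}\,\mathbb E\operatorname{tr}H\;\mathbb E\operatorname{tr}H'+\mathcal W[2]\,\mathbb E[\operatorname{tr}HH'^\top+\operatorname{tr}HH'],
$$
$$
\mathcal C_2/n=\mathcal W[1,1]\,\mathbb E\operatorname{tr}HH'^\top+\mathcal W[2]\,\mathbb E[\operatorname{tr}H\operatorname{tr}H'+\operatorname{tr}HH'],
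$$
where $\mathcal W[1,1]=m^{-2}+O(m^{-4})$ and $\mathcal W[2]=O(m^{-3})$.

A normalized product has nuclear norm $m$, and a normalized NTK has operator norm at most $C$ by (16). So $|\operatorname{tr}H|$ and $|\operatorname{tr}H'|$ are at most $Cm$. The traces of $HH'$ and $HH'^\top$ are at most $m^2$ in absolute value for two products, and at most $Cm$ in the other cases.

Finally, $\operatorname{tr}H/m$ is bounded and equals either $1-\hat s_L$ or the quantity $T_L/\Omega$ of Appendix B.4. Its variance is at most $C/m$, by Theorem 5.1(b) or by (18). The same holds for $H'$. Substituting these bounds proves the claim. ∎

### 6.2 All inputs at once

By a union bound, width $C\varepsilon^{-2}\log M$ suffices for $M\ge2$ given inputs at any depth. This cannot be extended to the whole sphere, whatever the initialization.

For unit inputs write $K=C_W/d$. Call a map $z:\mathbb S^{d-1}\to\mathbb R^n$ *$\varepsilon$-faithful at depth $L$* if
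$$
\left|\frac{|z(x)-z(x')|^2}{2nK}-s_L(x,x')\right|\le\varepsilon\,s_L(x,x')\qquad\text{whenever }|x-x'|\ge1/L .
$$

**Theorem 6.2.** *Let $d\ge2$, $0<\varepsilon\le1/10$ and $L\ge C\varepsilon^{-4}$.*

*(a) Every $\varepsilon$-faithful map satisfies $n+2\ge c\,\dfrac{d\log L}{\varepsilon^2\log(1/\varepsilon)}$.*

*(b) If $n\ge C\varepsilon^{-2}d\log L$, the folded network is $\varepsilon$-faithful with probability at least $1-e^{-cn\varepsilon^2}$.*

*Proof.* We first recover the known $1/\ell$ decay of angles [24], with a uniform error term. By (2), $\mu\ge c_1\delta$ and $\mu=2\mu_0\delta+O(\delta^3)$ for a constant $\mu_0>0$. The increment
$$
\delta_{\ell+1}^{-1}-\delta_\ell^{-1}=\big((1-\mu)^{-1/2}-1\big)/\delta_\ell
$$
is therefore at least $c_1/2$ and equals $\mu_0+O(\delta_\ell)$. The first fact gives $\delta_\ell\le C/\ell$. Summing the second then gives
$$
\delta_L^{-1}=\delta_1^{-1}+\mu_0L+O(\log L),\qquad \delta_1=|x-x'|/\sqrt2.\tag{10}
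$$

(a) By comparing volumes, the unit ball of $\mathbb R^{d-1}$ contains $M\ge L^{(d-1)/2}$ points at mutual distance at least $L^{-1/2}$. Lift them to points $x_1,\dots,x_M$ of a hemisphere, which does not decrease distances. By (10), every pair of distinct points has
$$
s_L=s_*\big(1+O(L^{-1/2})\big),\qquad s_*=(\mu_0L)^{-2}.
$$
The $M\times M$ matrix with entries $1-|z(x_j)-z(x_k)|^2/(2nKs_*)$ thus has unit diagonal and off-diagonal entries of size at most $3\varepsilon$. Its rank is at most $n+2$.

Alon [23] proved that a real $M\times M$ matrix with unit diagonal and off-diagonal entries of size at most $\eta\in[M^{-1/2},1/2)$ has rank at least $c\log M/(\eta^2\log(1/\eta))$. Taking $\eta=3\varepsilon$ proves (a).

(b) Choose a net of the sphere with mesh $r=c\varepsilon/L$ and at most $(3/r)^d$ points. Theorem 5.1(b) and a union bound give relative error at most $\varepsilon/10$ on all pairs of net points, with the stated probability. Both $\hat\delta_L$ and $\delta_L$ are Hilbertian pseudometrics bounded by $\delta_1$. Moving a pair of inputs to the net therefore changes each by at most $2r$. By (10), $\delta_L\ge c/L$ when $|x-x'|\ge1/L$. The claim follows once the constant in $r$ is small enough. ∎

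## A Proof of Theorem 4.1(b) and (c)

For a real random variable $\zeta$, let $Q(\zeta;r)=\sup_t\mathbb P(t\le\zeta\le t+r)$. Adding an independent variable cannot increase $Q$. The Kolmogorov–Rogozin inequality [26] states that if $\zeta_1,\dots,\zeta_k$ are independent, $Q(\zeta_j;r_0)\le1-\eta$ for all $j$, and $0<r_0\le r$, then
$$
Q\Big(\sum_j\zeta_j;r\Big)\le\frac{Cr}{r_0\sqrt{\eta k}}.\tag{11}
$$

**Part (b).** Condition on the matrices in (7). It suffices to prove the bound for every deterministic sequence of nonzero matrices. Indeed, this bounds the supremum over all matrices, and hence every average over them. A zero matrix makes the probability zero.

Let $Y_\ell$ and $v_\ell$ be as in Lemma 4.2. Put $\zeta_\ell=\log(1+Y_\ell)$ when $Y_\ell>-1$, and $\zeta_\ell=-1$ otherwise. On the event $N_L>0$, the variable $\log N_L$ equals $\sum_\ell\zeta_\ell$ plus a constant. So it suffices to bound $Q(\sum_\ell\zeta_\ell;2\varepsilon)$.

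Call a layer *noisy* if $v_\ell>n^{-1/2}$. Passing to subsequences, we may assume that one of the following cases holds for all $n$.

*Case 1: at least $n^{3/4}$ layers are noisy.* By Hölder's inequality and Lemma 4.2,
$$
\mathbb E|Y_\ell|\ge v_\ell^{3/2}(\mathbb EY_\ell^4)^{-1/2}\ge c\sqrt{v_\ell}.
$$
The positive and negative parts of $Y_\ell$ each have mean $\mathbb E|Y_\ell|/2$. The Paley–Zygmund inequality therefore gives
$$
\mathbb P(Y_\ell\ge c\sqrt{v_\ell})\ge c,\qquad \mathbb P(Y_\ell\le0)\ge c.
$$
For a noisy layer this implies $Q(\zeta_\ell;cn^{-1/4})\le1-c$. By (11), for large $n$,
$$
Q\Big(\sum_\ell\zeta_\ell;2\varepsilon\Big)\le C\varepsilon n^{-1/8}\to0.
$$

*Case 2: fewer than $n^{3/4}$ layers are noisy.* Fix $0<\tau'<\tau$. By Lemma 4.2, the other layers have total variance at least $\gamma\tau'$ for large $n$. Each contributes at most $n^{-1/2}$, so we can select a set $\mathcal I$ of them with $\sum_{\mathcal I}v_\ell\to\gamma\tau'$. Then
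$$
\sum_{\mathcal I}\mathbb EY_\ell^4\le Cn^{-1/2}\sum_{\mathcal I}v_\ell\to0.
$$
Lyapunov's central limit theorem gives $\sum_{\mathcal I}Y_\ell\Rightarrow\mathcal N(0,\gamma\tau')$. The same estimate shows that $\sum_{\mathcal I}Y_\ell^2\to\gamma\tau'$ and $\max_{\mathcal I}|Y_\ell|\to0$ in probability. Expanding the logarithm yields
$$
\sum_{\mathcal I}\zeta_\ell\Rightarrow\mathcal N(-\gamma\tau'/2,\gamma\tau').
$$
The limit is continuous, so the distribution functions converge uniformly. Hence
$$
\limsup Q\Big(\sum_\ell\zeta_\ell;2\varepsilon\Big)\le\mathbb P\big(|\mathcal N(0,1)|\le\varepsilon/\sqrt{\gamma\tau'}\big).
$$
Letting $\tau'\uparrow\tau$ proves (b).

**Part (c).** The rows of a simplex matrix have equal norms and cosines $-1/(n-1)$. Since $J''$ is bounded, (6) gives
$$
\mathbb Eh^2=\frac{J(1)}n+\frac{n-1}{n}J\Big(\frac{-1}{n-1}\Big)=1+\frac{2+\gamma}n+O(n^{-2}).
$$
By (5), $v=\gamma/n+O(n^{-2})$, so $(1+v)^L\to e^{\gamma\tau}$. The argument of Case 2, applied to all $L$ layers, gives the limit law. ∎

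## B Proof of Theorem 5.1(b) and (c)

Let $\mathcal F_\ell$ be generated by $O_1,\dots,O_{\ell-1}$. By (9),
$$
y^{(\ell)}(x)=\sqrt{mK_x}\,O_\ell e,\qquad y^{(\ell)}(x')=\sqrt{mK_{x'}}\,O_\ell e',
$$
where $e,e'$ are $\mathcal F_\ell$-measurable unit vectors at angle $\hat\theta_\ell$. Also $\hat\theta_1=\theta_1$. If $\theta_1=0$, all angles vanish and the estimates below up to (18) are trivial. We therefore assume $\theta_1>0$.

We say that a random variable $X$ is *small at scale $\Lambda$* if
$$
\|X\|_q\le C\Lambda\sqrt{q/m}\qquad\text{for }2\le q\le cm.
$$
Three properties will be used.

- Scales add under sums, by Minkowski's inequality.
- Such an $X$ satisfies $\mathbb P(|X|>\varepsilon\Lambda)\le Ce^{-cm\varepsilon^2}$ for $\varepsilon\le1$, by Markov's inequality with $q=cm\varepsilon^2$.
- If $\mathbb Ee^{tX}\le e^{Ct^2/m}$ for $|t|\le cm$, then $X$ is small at scale $1$. This follows from $|X|^q\le(q/t)^qe^{t|X|}$ with $t=\sqrt{qm}$.

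### B.1 Sums over the rows of a Haar matrix

In B.1 and B.2, fix unit vectors $e,e'\in\mathbb R^m$ at angle $\theta>0$. Let $P$ project onto a plane containing them. Let $u_1,\dots,u_m$ be the rows of a Haar matrix $O$, and put
$$
I(u)=\mathbf 1\{(u\cdot e)(u\cdot e')<0\}.
$$
For a uniform unit vector $u$, the direction of $Pu$ is uniform and independent of $(|Pu|,\,u-Pu)$. This direction determines $I(u)$. Integrating over it gives
$$
\mathbb EI=\frac\theta\pi,\qquad 
\mathbb E\big[|u\cdot e|\,|u\cdot e'|\,I\big]=\frac{\sin\theta-\theta\cos\theta}{\pi m}.\tag{12}
$$
The matrix $\mathbb E[I\,uu^\top]$ is block diagonal. It equals $\theta/(\pi m)$ times the identity on the complement of the plane. On the plane it is positive semidefinite with trace $2\theta/(\pi m)$. Hence, for every matrix $M$,
$$
\Big|\mathbb E[I\,u^\top Mu]-\frac{\theta}{\pi m}\operatorname{tr}M\Big|\le\frac{4\theta}{\pi m}\|M\|.\tag{13}
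$$

**Lemma B.1.** *Let $\psi_1,\dots,\psi_m$ be even functions with $|\psi_i(u)|\le(|Pu|^2+1/m)\,I(u)$, and let $\Psi=\sum_i\psi_i(u_i)$. Then*
$$
\mathbb Ee^{t(\Psi-\mathbb E\Psi)}\le e^{Ct^2\theta/m}\qquad\text{for }|t|\le m/16.
$$

*Proof.* Proposition 11 of [22], applied to singletons, states that the rows of a Haar matrix in $\mathrm{SO}(m)$ satisfy
$$
\mathbb E\prod_ig_i(u_i)\le\prod_i\big(\mathbb E\,g_i(u)^2\big)^{1/2}
$$
for all nonnegative functions $g_i$. For even $g_i$ the same holds on $\mathrm O(m)$, since the sign of one row is irrelevant.

Let $r=|Pu|^2+1/m$. The moments
$$
\mathbb E|Pu|^{2k}=\frac{2^kk!}{m(m+2)\cdots(m+2k-2)}\le k!\,(2/m)^k
$$
give $\mathbb Ee^{mr/4}\le C$, and hence $\mathbb E[r^2e^{mr/8}]\le C/m^2$. We now use $e^y\le1+y+y^2e^{|y|}/2$ and the independence of $r$ and $I$:
$$
\mathbb Ee^{2t\psi_i}\le1+2t\,\mathbb E\psi_i+Ct^2\theta/m^2\le\exp\big(2t\,\mathbb E\psi_i+Ct^2\theta/m^2\big).
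$$
Taking $g_i=e^{t\psi_i}$ completes the proof. ∎

### B.2 One layer

**Lemma B.2.** *Let $Z=\big(1-\varphi(Oe)\cdot\varphi(Oe')\big)/f(s)$. Then $Z>0$ almost surely, and for a constant $C_0$,*
$$
\mathbb EZ^t\le e^{C_0t^2\delta/m}\qquad\text{for }1\le|t|\le cm.
$$

*Proof.* We have $Z=(1-\xi)/(1-\mu)$, where
$$
\xi=\frac2s\sum_{i\in S}|u_i\cdot e|\,|u_i\cdot e'|\,I(u_i).
$$
By (12), $\mathbb E\xi=\mu$. Let $\nu=(e-e')/\sqrt{2s}$, a unit vector in the plane. When $I(u)=1$, we have $|u\cdot e|+|u\cdot e'|=\sqrt{2s}\,|u\cdot\nu|$. So the term of $\xi$ with index $i$ is at most $(u_i\cdot\nu)^2I(u_i)$. Since $1-\mu\ge\frac12$, Lemma B.1 gives
$$
\mathbb Ee^{t(Z-1)}\le e^{Ct^2\theta/m}\qquad\text{for }|t|\le m/32.\tag{14}
$$
For positive exponents, the claim follows from $Z^t\le e^{t(Z-1)}$. For negative exponents, we bound $\mathbb EZ^{-t}$ with $t\ge1$ by splitting at $z_0=1/2500$.

*The event $Z\ge z_0$.* For $y\ge z_0-1$,
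$$
\frac{d^2}{dy^2}(1+y)^{-t}\le2(t/z_0)^2e^{t|y|/z_0}\le4(t/z_0)^2\cosh(ty/z_0).
$$
Integrating twice from $0$ gives
$$
(1+y)^{-t}\le1-ty+4\big(\cosh(ty/z_0)-1\big).
$$
The right side is positive for every real $y$. Taking $y=Z-1$ and using (14), we obtain for $t\le cm$
$$
\mathbb E[Z^{-t};Z\ge z_0]\le1+4\big(e^{Ct^2\theta/m}-1\big)\le e^{4Ct^2\theta/m}.
$$

*The event $Z<z_0$.* Let $G=\sum_{i\notin S}(Pu_i)(Pu_i)^\top$, regarded as an operator on the plane. Its eigenvalues lie in $[0,1]$. The map $\varphi$ leaves the coordinates outside $S$ unchanged, so
$$
Z\ge1-\xi=\frac{|\varphi(Oe)-\varphi(Oe')|^2}{|e-e'|^2}\ge\nu^\top G\nu\ge\det G .
$$

To compute moments of $\det G$, let $\Gamma$ be a standard Gaussian $m\times2$ matrix. The matrix with rows $Pu_i$ can be realized as $\Gamma(\Gamma^\top\Gamma)^{-1/2}$, which is independent of $\Gamma^\top\Gamma$. If $\Gamma_0$ consists of the $m_0=(1-p)m\ge m/2$ rows of $\Gamma$ outside $S$, then
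$$
\det(\Gamma_0^\top\Gamma_0)=\det G\cdot\det(\Gamma^\top\Gamma).
$$
In particular, $\det G>0$ almost surely. The Gram determinant of two standard Gaussian vectors in $\mathbb R^j$ is a product of independent chi-squared variables with $j$ and $j-1$ degrees of freedom. Therefore, for $k=\lfloor m/8\rfloor$ and $m\ge20$,
$$
\mathbb E(\det G)^{-k}=\prod_{j=1}^k\frac{(m-2j)(m-1-2j)}{(m_0-2j)(m_0-1-2j)}\le25^k .
$$

Rotating all rows by a common uniform rotation of the plane preserves both their law and $\det G$. Averaging over this rotation shows that $\mathbb E[I(u_i)\mid\det G]=\theta/\pi$. If $Z<z_0$, then $\xi>0$, so some $I(u_i)$ equals $1$. Thus, for $t\le k/2$,
$$
\mathbb E[Z^{-t};Z<z_0]\le z_0^{k/2}\sum_i\mathbb E\big[(\det G)^{-k}I(u_i)\big]\le2^{-k}m\theta/\pi\le C\theta/m.
$$
Adding the two contributions and using $\theta\le C\delta$ proves the lemma. ∎

### B.3 The angle at arbitrary depth

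**Lemma B.3.** *Uniformly in $\ell$, the variable $\hat s_\ell/s_\ell-1$ is small at scale $1$, and $\hat\theta_\ell-\theta_\ell$ is small at scale $\theta_\ell$.*

*Proof.* Put
$$
X_\ell=\log(\hat s_\ell/s_\ell),\qquad \tilde X_\ell=\log\big(f(\hat s_\ell)/f(s_\ell)\big).
$$
Then $X_1=0$ and $X_{\ell+1}=\tilde X_\ell+\log Z$, where Lemma B.2 applies to $Z$ conditionally on $\mathcal F_\ell$. Since $f$ is increasing, $\tilde X_\ell$ has the sign of $X_\ell$. By (2), the derivative of $\log(1-\mu)$ with respect to $\delta$ is at most $-c_1$. Hence
$$
|\tilde X_\ell|\le|X_\ell|-c_1|\hat\delta_\ell-\delta_\ell| .
$$

Choose a small constant $c_2\le c_1/(20C_0)$. Given $2\le q\le c_2m/4$, set
$$
\eta=\sqrt{q/(c_2m)}\le\tfrac12,\qquad t=c_2\eta m,\qquad \alpha_\ell=0.3\,c_1q\,\delta_\ell\le q.
$$
Then $t\eta=q$ and $2q\le t\le c_2m$. Lemma B.2, with exponents $\pm t$, gives
$$
\mathbb E[\cosh tX_{\ell+1}\mid\mathcal F_\ell]\le\cosh(t\tilde X_\ell)\,\exp\big(c_1t\eta\,\hat\delta_\ell/20\big).
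$$

*Suppose that $|\hat\delta_\ell-\delta_\ell|\ge\eta\delta_\ell$.* Then $|X_\ell|\ge2\log(1+\eta)\ge\eta$, so $t|X_\ell|\ge1$. The function $\log\cosh$ is convex, vanishes at $0$, and exceeds $0.4$ at $1$. It follows that
$$
\log\cosh y'\le\log\cosh y-0.4\,(y-y')\qquad\text{for }0\le y'\le y,\ y\ge1.
$$
Also $\eta\hat\delta_\ell\le2|\hat\delta_\ell-\delta_\ell|$. The conditional expectation is therefore at most
$$
\exp\big(-0.3\,c_1t\,|\hat\delta_\ell-\delta_\ell|\big)\cosh tX_\ell\le e^{-\alpha_\ell}\cosh tX_\ell .
$$

*Suppose instead that $|\hat\delta_\ell-\delta_\ell|<\eta\delta_\ell$.* Then $|X_\ell|\le4\eta$, so $\cosh tX_\ell\le e^{4q}$. The conditional expectation is at most
$$
e^{\alpha_\ell}\cosh tX_\ell\le e^{-\alpha_\ell}\cosh tX_\ell+(1-e^{-\alpha_\ell})(1+e^{\alpha_\ell})\,e^{4q}.
$$

Since $\alpha_\ell$ is deterministic, the two cases combine to
$$
\mathbb E\cosh tX_{\ell+1}\le e^{-\alpha_\ell}\,\mathbb E\cosh tX_\ell+(1-e^{-\alpha_\ell})\,2e^{5q}.
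$$
By induction, $\mathbb E\cosh tX_\ell\le2e^{5q}$ for all $\ell$. Because $t\ge2q$,
$$
|e^{X}-1|^q\le|X|^qe^{q|X|}\le\Big(\frac{2q}{et}\Big)^qe^{t|X|}\le2\eta^q\cosh tX .
$$
Thus $\|\hat s_\ell/s_\ell-1\|_q\le C\eta$, which is the first claim.

The second claim is trivial for $\ell=1$. For $\ell\ge2$ we have $s_\ell\le f(2)=2-2p$, so $\theta_\ell\le\pi-c$. The identity
$$
\hat\delta_\ell-\delta_\ell=2\sqrt2\,\cos\frac{\hat\theta_\ell+\theta_\ell}4\,\sin\frac{\hat\theta_\ell-\theta_\ell}4
$$
then gives $|\hat\theta_\ell-\theta_\ell|\le C|\hat\delta_\ell-\delta_\ell|\le C\theta_\ell\,|\hat s_\ell/s_\ell-1|$. ∎

This proves Theorem 5.1(b).

### B.4 The NTK

**An exact recursion.** Let $u_i$ be the rows of $O_\ell$, and let $I_i=I(u_i)$. The matrices $\Phi_\ell=R\Sigma_\ell E$ and $\Phi'_\ell=R\Sigma'_\ell E$ are the derivatives of $\varphi$ at the two inputs. They are diagonal sign matrices, and they differ exactly at those $i\in S$ with $I_i=1$.

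For nonzero real numbers $y,y'$,
$$
\sigma'(y)\sigma'(y')+\sigma'(-y)\sigma'(-y')=2\big(a^2+b^2\operatorname{sgn}(yy')\big).
$$
Consequently,
$$
R\Sigma_\ell\Sigma'_\ell R^\top=\operatorname{diag}\big(\rho_i(1-2pI_i)\big),\qquad 
\rho_i=\begin{cases}1/(2p),&i\in S,\\ 1/(2-2p),&i\notin S.\end{cases}
$$
Note that $\sum_i\rho_i=m$. Substituting (8) into (3) gives, by induction,
$$
\widehat\Theta^{(\ell)}=\hat\kappa_\ell I+EO_\ell M_\ell O_\ell^\top E^\top,\qquad 
M_{\ell+1}=\Phi_\ell O_\ell M_\ell O_\ell^\top\Phi'_\ell+\hat\kappa_\ell\operatorname{diag}\big(\rho_i(1-2pI_i)\big),\tag{15}
$$
with $M_1=0$. Both $M_\ell$ and $\hat\kappa_\ell$ are $\mathcal F_\ell$-measurable.

Let $\omega_\ell=\lambda_b^{(\ell)}+\lambda_W^{(\ell)}\sqrt{K_xK_{x'}}/C_W$. Since $|\sigma(Ey)|^2=2|y|^2/C_W$, the Cauchy–Schwarz inequality and (15) give
$$
|\hat\kappa_\ell|\le\omega_\ell,\qquad \sum_{\ell\le L}\omega_\ell\le\Omega,\qquad \|M_\ell\|\le\frac{\Omega}{2p}\quad(\ell\le L).\tag{16}
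$$

**The source term.** Direct computation gives
$$
\hat\kappa_{\ell+1}=\lambda_b^{(\ell+1)}+\lambda_W^{(\ell+1)}\frac{\sqrt{K_xK_{x'}}}{C_W}\Big(1-\hat s_\ell+2p\sum_{i=1}^m|u_i\cdot e|\,|u_i\cdot e'|\,I_i\Big).
$$
By (12), the bracket has conditional mean $1-f(\hat s_\ell)$. By Lemma B.1, its fluctuation about this mean is small at scale $1$. Since $f$ is $1$-Lipschitz, Lemma B.3 shows that $\hat\kappa_{\ell+1}-\kappa_{\ell+1}$ is small at scale $\omega_{\ell+1}$.

**The trace.** Put $T_\ell=\hat\kappa_\ell+\operatorname{tr}M_\ell/m$, so that $T_1=\Theta^{(1)}$ and $|T_\ell|\le C\Omega$. By (15),
$$
T_{\ell+1}=\hat\kappa_{\ell+1}+T_\ell-\frac2m\sum_{i=1}^mI_i\big(p\rho_i\hat\kappa_\ell+\mathbf 1_{i\in S}\,u_i^\top M_\ell u_i\big).
$$
We split the sum into its conditional mean and a fluctuation. By (12) and (13),
$$
T_{\ell+1}=\hat\kappa_{\ell+1}+\chi(\hat\theta_\ell)\,T_\ell+r_\ell+\zeta_\ell,\qquad |r_\ell|\le C\Omega\hat\theta_\ell/m,
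$$
where $\mathbb E[\zeta_\ell\mid\mathcal F_\ell]=0$. Each summand, including the factor $2/m$, is even in $u_i$ and bounded by $C\Omega I_i/m$. Lemma B.1 therefore gives
$$
\mathbb E[e^{t\zeta_\ell}\mid\mathcal F_\ell]\le\exp\big(Ct^2\Omega^2\hat\theta_\ell/m\big)\qquad\text{for }|t|\Omega\le cm.\tag{17}
$$

Subtracting (4) and iterating yields
$$
T_L-\Theta^{(L)}=\sum_{\ell<L}\Pi_\ell\,(\Delta_\ell+\zeta_\ell),\qquad \Pi_\ell=\prod_{k=\ell+1}^{L-1}\chi(\theta_k)\in[0,1],
$$
where
$$
\Delta_\ell=\hat\kappa_{\ell+1}-\kappa_{\ell+1}+\big(\chi(\hat\theta_\ell)-\chi(\theta_\ell)\big)T_\ell+r_\ell .
$$
The weights $\Pi_\ell$ are deterministic, and $\Pi_\ell\,(1-\chi(\theta_\ell))=\Pi_\ell-\Pi_{\ell-1}$. Telescoping gives the depth-independent bound
$$
\sum_{\ell<L}\Pi_\ell\,\theta_\ell\le\frac{\pi}{2p}.
$$
By Lemma B.3, $\Delta_\ell$ is small at scale $\omega_{\ell+1}+\Omega\theta_\ell$. Hence $\sum_\ell\Pi_\ell\Delta_\ell$ is small at scale $\Omega$.

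For the remaining sum, put $Y=\sum_\ell\Pi_\ell\zeta_\ell$ and $U=\sum_\ell\Pi_\ell\hat\theta_\ell$. Iterating (17), and using $\Pi_\ell^2\le\Pi_\ell$, gives
$$
\mathbb E\exp\big(tY-Ct^2\Omega^2U/m\big)\le1\qquad\text{for }|t|\Omega\le cm.
$$
Lemma B.3 and the telescoping bound give $\|U\|_{cm}\le C_1$ for a constant $C_1$. Thus $\mathbb P(U>eC_1)\le e^{-cm}$. On the complementary event, take $t=\pm c\varepsilon m/\Omega$ with $c$ small. This yields
$$
\mathbb P(|Y|>\varepsilon\Omega)\le2e^{-cm\varepsilon^2}+e^{-cm}.
$$
Combining the two sums, we obtain
$$
\mathbb P\big(|T_L-\Theta^{(L)}|>\varepsilon\Omega\big)\le Ce^{-cm\varepsilon^2}\qquad\text{for }0<\varepsilon\le1.\tag{18}
$$

**The output entries.** Now let $u_i$ be the rows of $O_L$. By (15), for $i,j\le m$,
$$
\widehat\Theta^{(L)}_{ij}-\delta_{ij}T_L=u_i^\top M_Lu_j-\delta_{ij}\operatorname{tr}M_L/m .
$$
Condition on $\mathcal F_L$, and also on $u_i$ if $i\ne j$. Then $u_j$ is uniform on a unit sphere of dimension at least $m-2$. By (16), the right side is a centered $C\Omega$-Lipschitz function of $u_j$.

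A centered $1$-Lipschitz function on such a sphere exceeds $\varepsilon$ in absolute value with probability at most $2e^{-cm\varepsilon^2}$ [27, Theorem 5.1.4]. Together with (18), this proves Theorem 5.1(c). ∎
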